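# Superlinear convergence of the midpoint generalized Newton method without semismoothness: examples and a converse theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Śmietański proved that the midpoint generalized Newton method converges superlinearly at a regular zero under a weak form of semismoothness, called Assumption A. For Newton's method this assumption is also necessary. We show that for the midpoint method it is far from necessary. In every even dimension $n\ge4$ we construct a bi-Lipschitz map, differentiable at its zero and smooth elsewhere, such that from every other point Newton's iterates tend to infinity while the midpoint iterates converge faster than any fixed order. For maps with this regularity, superlinear midpoint steps are compatible with a uniform failure of Assumption A in no other dimension. We also prove a converse for directionally differentiable maps and the Clarke Jacobian. Superlinear midpoint steps force semismoothness if the map is the gradient of a strongly convex function, or if its generalized Jacobians at the zero are nonsingular and have relative oscillation less than 1. The constant 1 is optimal, and the converse for gradients fails with the B-differential.

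**Keywords:** generalized Newton method, midpoint rule, semismoothness, superlinear convergence, convex integration.

**2020 Mathematics Subject Classification:** 49M15, 65H10, 49J52, 90C30.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. We study local methods for the equation

$$F(x)=0. \tag{1}$$

An important case is unconstrained $\mathrm{LC}^1$ minimization, where $F=\nabla f$. The generalized Newton method of Qi and Sun [11] and Qi [10] replaces an approximation $x$ by

$$z=x-V^{-1}F(x), \tag{2}$$

with $V$ from a subdifferential of $F$ at $x$. The midpoint method uses $z$ only as a predictor and moves to

$$x^+=x-U^{-1}F(x), \tag{3}$$

with $U$ from the subdifferential at $m=\frac12(x+z)$. For smooth systems, (3) was analysed in [3, 2]. Śmietański [12, 13] carried it over to nonsmooth problems. Theorem 3.2 of [13] gives local superlinear convergence at a BD-regular zero $x^*$ under Assumption A, which requires $F(x)-V(x-x^*)=o(\|x-x^*\|)$.

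We ask how far this hypothesis can be weakened. For (2) it cannot be weakened at all, because at a regular zero it is equivalent to $z-x^*=o(\|x-x^*\|)$. Klatte and Kummer [7] give a general theory of such necessary conditions. Kummer [8] constructed a scalar Lipschitz function on which Newton's method alternates from almost every starting point. The convergence theories based on graphical derivatives [6] and on the semismooth\* property [4] do without directional differentiability, but they still require Assumption A of a map that is $C^1$ away from $x^*$. We know of no earlier work on the necessity of Assumption A for (3).

Since (3) is built on the Newton point, one might expect it to need a good Newton point. It does not. Our results are as follows, with "superlinear" meant in the uniform one-step sense of Section 2.

- In even dimensions $n\ge4$ there is a bi-Lipschitz map, differentiable at $x^*$ and smooth elsewhere, for which every Newton step multiplies the error by at least a prescribed constant. The midpoint method converges from every point, faster than any fixed order (Theorem 3.2).
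- Among bi-Lipschitz maps that are differentiable at $x^*$ and $C^1$ elsewhere, these are the only dimensions in which the midpoint method can be superlinear while Assumption A fails uniformly (Theorem 3.4).
- With the Clarke Jacobian, a directionally differentiable map on which the midpoint method is superlinear must be semismooth in two cases: for gradients of strongly convex functions, and when the generalized Jacobians at $x^*$ are nonsingular with relative oscillation less than 1 (Theorem 3.5).

The construction uses Gromov's convex integration [5], in the form of Theillière's corrugation formula [14]. The new step is a choice of corrugation surfaces for which the large error in the Jacobian at $m$ annihilates the vector $x-x^*$, up to a negligible term.

Section 2 collects definitions and the sufficiency result. Section 3 contains the three theorems. Section 4 gives two explicit examples that mark the limits of the converse. The second is a strongly convex $\mathrm{LC}^1$ problem treated with the B-differential, which is the setting of [13].

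## 2. Preliminaries

We assume throughout that $x^*=0$ and $F(0)=0$. Write $JF(x)$ for the Jacobian at a point of differentiability. The *B-differential* $\partial_BF(x)$ consists of all limits of $JF(x_j)$ with $x_j\to x$. Its convex hull is the *Clarke Jacobian* $\partial F(x)$. Both are compact-valued and upper semicontinuous, and both equal $\{JF(x)\}$ where $F$ is $C^1$. We use the mean value theorem [1, Proposition 2.6.5]:

$$F(x)-F(y)=W(x-y)\quad\text{for some } W\in\operatorname{conv}\partial F([x,y]). \tag{4}$$

Let $\mathcal D$ stand for $\partial_B$ or $\partial$. We call $F$ *$\mathcal D$-regular* if all matrices in $\mathcal DF(0)$ are nonsingular. For $\partial_B$ this is BD-regularity. The matrices in $\mathcal DF(x)$ and their inverses are then uniformly bounded near $0$. Every bi-Lipschitz map is BD-regular.

The midpoint method with $\mathcal D$ is called *superlinear* if $x^+=o(\|x\|)$ as $x\to0$, uniformly in $V\in\mathcal DF(x)$ and $U\in\mathcal DF(m)$. For a $\mathcal D$-regular map this is equivalent to

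$$Ux=F(x)+o(\|x\|). \tag{5}$$

**Assumption A.** *As $x\to0$, we have $F(x)-Vx=o(\|x\|)$ uniformly in $V\in\partial_BF(x)$.*

By convexity, the same condition results if $\partial_B$ is replaced by $\partial$. The map $F$ is semismooth at $0$ exactly when it is directionally differentiable there and satisfies A [11]. We say that A *fails uniformly* if there is $c_0>0$ with $\|F(x)-Vx\|\ge c_0\|x\|$ for all small $x\neq0$ and all $V\in\partial_BF(x)$.

We also need the asymptotic homogeneity condition

$$\sup_{0\le t\le1}\|F(tx)-tF(x)\|=o(\|x\|). \tag{H}$$

It holds when $F$ is directionally differentiable at $0$, since a Lipschitz map then satisfies $F(x)=F'(0;x)+o(\|x\|)$.

For the B-differential, the second part of the next statement is contained in [13, Theorem 3.2]. We give a proof to show where (H) enters.

**Proposition 2.1.** *Assumption A implies (H). If in addition $F$ is $\mathcal D$-regular, then the midpoint method with $\mathcal D$ is superlinear.*

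*Proof.* By (4) and upper semicontinuity, $\frac{d}{dt}F(tx)\in\partial F(tx)x$ for almost every $t$. Given $\varepsilon>0$, Assumption A therefore yields $\|\frac{d}{dt}(F(tx)/t)\|\le\varepsilon\|x\|/t$ for small $x$ and almost every $t\in(0,1]$. Integration gives $\|F(tx)-tF(x)\|\le\varepsilon t\ln(1/t)\|x\|$, which proves (H).

Under regularity, $z=V^{-1}(Vx-F(x))=o(\|x\|)$, so $m=x/2+o(\|x\|)$. Hence each of $Ux$, $2Um$, $2F(m)$, $2F(x/2)$, $F(x)$ differs from the next by $o(\|x\|)$. This is (5). □

Notation: $x\cdot y$ is the Euclidean inner product, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbb R^n_*=\mathbb R^n\setminus\{0\}$ and $\mathbb T=\mathbb R/\mathbb Z$. Smooth means $C^\infty$. A set *surrounds* a point if the point lies in the interior of its convex hull.

## 3. The midpoint method and the necessity of Assumption A

We look for a map very close to the identity that oscillates rapidly across the level sets of a function $\psi$. Its Jacobian is then close to $I+W\nabla\psi^T$, where the vector $W$ runs through a loop with mean zero. Relation (5) will hold if the level set through $m$ is tangent to the direction $x$. For concentric spheres this would confine $m$ to the hyperplane $x^\perp$, which is incompatible with $W$ having mean zero. We therefore let the centres of the spheres move.

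**Lemma 3.1.** *Let $n\ge4$ be even, $K\ge2$ and $\lambda=e^{2\pi}$. There are smooth maps $\psi:\mathbb R^n_*\to(0,\infty)$ and $\mu:\mathbb R^n_*\times\mathbb T\to\mathbb R^n_*$ with the following properties.*

*(i) $\psi(\lambda x)=\lambda\psi(x)$, $\ \mu(\lambda x,\theta)=\lambda\mu(x,\theta)$, $\ \psi(x)\le2\|x\|$ and $\nabla\psi(x)\cdot x>0$.*

*(ii) Every point $y=\mu(x,\theta)$ satisfies*

$$\nabla\psi(y)\cdot x=0,\qquad \|y\|>K\|x\|,\qquad \nabla\psi(x)\cdot(x-y)>0. \tag{6}$$

*(iii) For every $x$, the following function of $\theta\in\mathbb T$ has mean zero:*

$$W(x,\theta)=\frac{\mu(x,\theta)-x/2}{\nabla\psi(x)\cdot(x-\mu(x,\theta))}. \tag{7}$$

*Proof. Step 1: the function $\psi$.* Identify $\mathbb R^n$ with $\mathbb C^d$, keeping the real inner product, and put $\delta=1/(8K)$. Define $c(0)=0$ and

$$c(r)=\kappa r\,(e^{i\ln r},e^{2i\ln r},\dots,e^{di\ln r}),\qquad r>0,$$

where $\kappa>0$ is so small that $\|c'(r)\|\le\delta$. Then $\|c(r)\|\le\delta r$ and $c(\lambda r)=\lambda c(r)$.

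For $x\ne0$, the function $r-\|x-c(r)\|$ is negative at $r=0$ and increases with slope at least $1-\delta$. Let $\psi(x)$ be its unique zero. The level set $\{\psi=r\}$ is thus the sphere with centre $c(r)$ and radius $r$. By the implicit function theorem $\psi$ is smooth, and

$$\nabla\psi(x)=\frac{u}{1+u\cdot c'(r)},\qquad\text{where } r=\psi(x),\quad u=\frac{x-c(r)}r. \tag{8}$$

Moreover $(1-\delta)r\le\|x\|\le(1+\delta)r$ and $u\cdot x\ge(1-\delta)r>\|x\|/2$. The claims about $\psi$ in (i) follow.

*Step 2: a surrounding path for fixed $x$.* Fix $x$, and let $u$ be as in (8). Let $\Omega_x$ be the set of $y\neq0$ satisfying (6). By (8), the first condition in (6) says that $y$ lies on one of the $(n-2)$-spheres

$$\Sigma(r)=\{c(r)+rw:\ \|w\|=1,\ w\perp x\},\qquad r>0 .$$

Put $r_0=2K\|x\|$. The second condition holds on $\Sigma(r)$ for all $r\ge r_0$. For a unit vector $w\perp x$ we have $|u\cdot w|\le\delta$. So every $y\in\Sigma(r_0)$ satisfies $u\cdot y\le2\delta r_0=\|x\|/2<u\cdot x$. Hence $\Sigma(r_0)\subset\Omega_x$.

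Let $a(r)=x\cdot c(r)/\|x\|^2$. The sphere $\Sigma(r)$ lies in the hyperplane $a(r)x+x^\perp$. It strictly encloses the point $a(r)x$ there, because $\|c(r)-a(r)x\|\le\delta r$. We have $|a(r_0)|\le1/4$. The quotient $a(r)/r$ is a nonzero trigonometric polynomial in $\ln r$ with mean zero, so $a$ is unbounded above as $r\to\infty$. Let $r_1$ be the first number after $r_0$ with $a(r_1)=3/4$.

Since $n\ge3$, there is a unit vector $e$ orthogonal to both $x$ and $u$. The line $a(r)x+\mathbb Re$ meets $\Sigma(r)$ in two points $y_\pm(r)$. They depend continuously on $r$ and lie on opposite sides of $a(r)x$. For $r_0\le r\le r_1$,

$$u\cdot(x-y_\pm(r))=(1-a(r))\,u\cdot x>0,$$

so $y_\pm(r)\in\Omega_x$. The sphere $\Sigma(r_0)$ is connected, so one path component of $\Omega_x$ contains both $\Sigma(r_0)$ and $y_\pm(r_1)$.

The convex hull of this component contains the cone with base $\operatorname{conv}\Sigma(r_0)$ and vertex $\frac34x$. As $a(r_0)<\frac12<\frac34$, the component surrounds $x/2$, and so does some finite subset of it. We obtain a path in $\Omega_x$ that starts at $c(r_0)+2Kix\in\Sigma(r_0)$ and surrounds $x/2$.

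*Step 3: a smooth family of loops.* This step and the next are standard in convex integration; compare [5] and [9, Section 3]. Let $X$ be the compact manifold obtained from $\mathbb R^n_*$ by identifying $x$ with $\lambda x$. For $v\notin\mathbb Rx$, let $p$ be the orthogonal projection of $\|x\|v$ on $x^\perp$, and set

$$Y(x,v)=c(\|p\|)+p .$$

The map $Y$ is smooth, $Y(\lambda x,v)=\lambda Y(x,v)$, and $Y(x,v)\in\Sigma(\|p\|)$. The remaining conditions in (6) are strict inequalities. Hence $\mathcal O=\{(x,v):v\notin\mathbb Rx,\ Y(x,v)\in\Omega_x\}$ is open in $X\times\mathbb R^n$.

The path of Step 2 lifts through $Y(x,\cdot)$ by the formula $v=(y-c(\psi(y)))/\|x\|$. The lift starts at $b(x)=2Kix/\|x\|$, and $b$ is continuous on $X$. Let $v_j(t)$, $0\le t\le1$, be such a lift at a point $x_j$. For $x$ in a neighbourhood $N_j$ of $x_j$, the translated path $v_j(t)+b(x)-b(x_j)$ stays in the fibre of $\mathcal O$ over $x$, and its image under $Y(x,\cdot)$ surrounds $x/2$.

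Choose finitely many $N_j$ covering $X$, and continuous functions $\chi_j:X\to[0,1]$ with compact support in $N_j$ and $\max_j\chi_j=1$. For each $j$ in turn, run along the translated path from $t=0$ to $t=\chi_j(x)$ and back. This defines a continuous map $v:X\times\mathbb T\to\mathbb R^n$ such that $\mu(x,\theta)=Y(x,v(x,\theta))$ lies in $\Omega_x$ and

$$\min_{\|\ell\|=1}\ \max_{\theta}\ \ell\cdot(\mu(x,\theta)-x/2)/\|x\|>0\qquad\text{for all }x. \tag{9}$$

By compactness, both properties survive a uniformly small change of $v$. We may therefore take $v$ smooth. Now (i) and (ii) hold.

*Step 4: the mean.* Define $W$ by (7). It is smooth on $X\times\mathbb T$. By (6) and (9), $\max_\theta\ell\cdot W(x,\theta)>0$ for every $\ell\ne0$. So the convex function

$$\Phi_x(\ell)=\int_0^1e^{\ell\cdot W(x,\theta)}\,d\theta$$

is coercive and has positive definite Hessian. Its minimizer $\ell(x)$ depends smoothly on $x\in X$. The positive probability density $\pi(x,\theta)=e^{\ell(x)\cdot W(x,\theta)}/\Phi_x(\ell(x))$ satisfies $\int_0^1W\pi\,d\theta=0$. Taking $\int_0^\theta\pi(x,s)\,ds$ as the new parameter on $\mathbb T$ preserves (i) and (ii) and gives (iii). □

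**Theorem 3.2.** *Let $n\ge4$ be even and $K\ge2$. There is a bi-Lipschitz homeomorphism $F$ of $\mathbb R^n$, smooth on $\mathbb R^n_*$ and differentiable at $0$, with $F(0)=0$ and $JF(0)=I$, such that for every $x\neq0$ we have $m\ne0$ and*

$$\|z\|\ge K\|x\|,\qquad \|x^+\|\le\tfrac12e^{-1/\|x\|}\|x\|. \tag{10}$$

*In particular, Assumption A fails uniformly. From every nonzero starting point, Newton's iterates tend to infinity and the midpoint iterates converge to $0$ faster than any fixed order.*

*Proof.* Take $\psi,\mu,W$ from Lemma 3.1. By (iii), $\Gamma(x,\theta)=\int_0^\theta W(x,s)\,ds$ is smooth on $X\times\mathbb T$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\psi$ and $\mu$. By scaling and compactness, $W$, $\Gamma$ and $\nabla\psi$ are bounded, and

$$\|D_x\Gamma(x,\theta)\|+\|\nabla^2\psi(x)\|\le C/\|x\|,\qquad\|\mu(x,\theta)\|\le M\|x\|$$

for some $M$. Put $L=4(M+1)$ and $\eta(r)=\varepsilon e^{-L/r}$, where $\varepsilon>0$ will be small. Let $\varphi$ be a primitive of $1/(r\eta(r))$ on $(0,\infty)$. Define $F(0)=0$ and

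$$F(x)=x+r\eta(r)\,\Gamma(x,\varphi(r)),\qquad r=\psi(x). \tag{11}$$

Differentiation gives

$$JF(x)=V_0(x)+(r\eta)'\,\Gamma\,\nabla\psi(x)^T+r\eta\,D_x\Gamma,\qquad V_0(x)=I+W(x,\varphi(r))\nabla\psi(x)^T .$$

Here $\eta\le(r\eta)'=(1+L/r)\eta\le2\varepsilon e^{-L/(2r)}$.

Fix $x\ne0$ and put $E=\varepsilon e^{-1/\|x\|}$. Since $\psi(y)\le2\|y\|$, the choice of $L$ gives

$$\|F(x)-x\|\le CE\|x\|,\qquad\|JF(y)-V_0(y)\|\le CE\quad\text{for }0<\|y\|\le(M+1)\|x\|. \tag{12}$$

In particular $JF(0)=I$. Write $\bar\mu=\mu(x,\varphi(\psi(x)))$. From (7) we obtain

$$V_0(x)(x-\bar\mu)=\frac x2,\qquad\det V_0(x)=\frac{\nabla\psi(x)\cdot x}{2\,\nabla\psi(x)\cdot(x-\bar\mu)}>0. \tag{13}$$

By compactness of $X\times\mathbb T$, the matrices $V_0$ and $V_0^{-1}$ are bounded independently of $\varepsilon$. For small $\varepsilon$, the same is true of $JF$ and $JF^{-1}$ on $\mathbb R^n_*$, and $\|F(x)-x\|\le\|x\|/2$.

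Thus $F$ is a proper local diffeomorphism of $\mathbb R^n_*$ to itself, hence a covering. Since $\mathbb R^n_*$ is simply connected, $F$ is a diffeomorphism of $\mathbb R^n_*$. Both $F$ and $F^{-1}$ are continuous at $0$ and have bounded derivatives elsewhere, so both are Lipschitz on $\mathbb R^n$.

By (12) and (13),

$$m=x-\tfrac12JF(x)^{-1}F(x)=\bar\mu+O(E\|x\|).$$

For small $\varepsilon$ this gives $\|m-\bar\mu\|\le\|x\|/2$. Hence $\|z\|=\|2m-x\|\ge(2K-2)\|x\|\ge K\|x\|$.

On the segment $[m,\bar\mu]$ the norm lies between $\|x\|$ and $(M+1)\|x\|$. The first condition in (6) and the bound on $\nabla^2\psi$ yield

$$|\nabla\psi(m)\cdot x|=|(\nabla\psi(m)-\nabla\psi(\bar\mu))\cdot x|\le C\|m-\bar\mu\|. \tag{14}$$

Consequently $V_0(m)x=x+O(E\|x\|)$, whatever the value of the phase $\varphi(\psi(m))$. Using (12) again,

$$x^+=JF(m)^{-1}\bigl(JF(m)x-F(x)\bigr)=O(E\|x\|).$$

This proves (10) for small $\varepsilon$. Finally, $JF(x)x-F(x)=JF(x)z$, so A fails uniformly. □

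**Remark 3.3.** *The midpoint need not be computed exactly. If it is replaced by $\tilde m$ with $\|\tilde m-m\|\le\|x\|/2$, then (12) and (14) still apply, and the bound for $\|x^+\|$ increases by at most $C\|\tilde m-m\|$. The choice of subdifferential plays no role either, since matrices are evaluated only where $F$ is smooth.*

The restriction on the dimension cannot be removed.

**Theorem 3.4.** *Let $F$ be bi-Lipschitz near $0$, differentiable at $0$ and $C^1$ on a punctured neighbourhood of $0$. If Assumption A fails uniformly and the midpoint method with the B-differential is superlinear, then $n$ is even and $n\ge4$.*

*Proof.* Multiplying $F$ by $JF(0)^{-1}$ does not change the iterates, so we may assume $F(x)=x+o(\|x\|)$. There is then $c_1>0$ with

$$\|(JF(y)-I)y\|\ge c_1\|y\|\qquad\text{for all small }y\ne0. \tag{15}$$

The midpoint $m=m(x)$ is continuous for small $x\neq0$, and $m=O(\|x\|)$. By (5), $(U-I)x=o(\|x\|)$ for all $U\in\partial_BF(m)$.

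If $m=0$, we may take for $U$ a limit point of $JF(tx)$ as $t\downarrow0$. Then (15) gives $\|(U-I)x\|\ge c_1\|x\|$, which is impossible for small $x$. So $m\ne0$. For the unit vectors $\hat m=m/\|m\|$ and $\hat x=x/\|x\|$ and either sign, we get

$$c_1\le\|(JF(m)-I)\hat m\|\le C\|\hat m\pm\hat x\|+o(1).$$

Hence there is $\alpha>0$ such that the angle between $x$ and $m(x)$ lies in $[\alpha,\pi-\alpha]$ for all small $x\neq0$.

This excludes $n=1$. For $n\ge2$, the projection of $m(x)$ on $x^\perp$ is a continuous nowhere vanishing tangent field on a small sphere. By the hairy ball theorem, $n$ is even.

It remains to exclude $n=2$. A punctured disc is connected, so after a reflection of both coordinate systems we may assume that the oriented angle from $x$ to $m(x)$ always lies in $[\alpha,\pi-\alpha]$. By invariance of domain, $x(t)=F^{-1}(te_1)$ is defined for small $t\geq0$. This curve is Lipschitz, and for $t>0$ it satisfies

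$$x(t)=te_1+o(t),\qquad m(x(t))=x(t)-\tfrac t2\dot x(t).$$

For small $t$, the vector $m(x(t))$ lies in the closed convex cone $Q$ of vectors with argument in $[\alpha/2,\pi-\alpha/2]$. Therefore $Q$ also contains

$$\int_0^Tm(x(t))\,dt=\frac32\int_0^Tx(t)\,dt-\frac T2x(T)=\frac{T^2}4e_1+o(T^2).$$

Dividing by $T^2$ and letting $T\to0$ gives $e_1\in Q$, a contradiction. □

We now turn to cases in which Assumption A is necessary. For a $\partial$-regular map define the *relative oscillation*

$$\omega(F)=\max\{\|I-V^{-1}W\|:\ V,W\in\partial F(0)\}.$$

**Theorem 3.5.** *Suppose that one of the following holds:*

*(a) $F=\nabla f$ for an $\mathrm{LC}^1$ function $f$ that is strongly convex near $0$;*

*(b) $F$ is $\partial$-regular and $\omega(F)<1$.*

*Then Assumption A holds if and only if (H) holds and the midpoint method with the Clarke Jacobian is superlinear. In particular, if $F$ is directionally differentiable at $0$, this method is superlinear if and only if $F$ is semismooth at $0$.*

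*Proof.* In case (a), the matrices in $\partial F(x)$ are symmetric and positive definite near $0$. So $F$ is $\partial$-regular in both cases, and Proposition 2.1 gives one implication. For the other, assume (H) and (5). In each case we first show that every small $y\ne0$ occurs as a midpoint.

(a) Normalize $f(0)=0$. By (H),

$$h(x):=x\cdot F(x)-2f(x)=2\int_0^1x\cdot(tF(x)-F(tx))\,dt=o(\|x\|^2).$$

Consider the locally Lipschitz function

$$g(x)=2(x-y)\cdot F(x)-3f(x)+f(2y)=\bigl[f(2y)-f(x)-F(x)\cdot(2y-x)\bigr]+h(x).$$

The bracket vanishes at $x=2y$. By strong convexity it is at least $\beta\|x-2y\|^2$ for a fixed $\beta>0$. Let $x$ minimize $g$ over the ball $\|x-2y\|\le\|y\|$. Then

$$\beta\|x-2y\|^2\le h(2y)-h(x)=o(\|y\|^2).$$

So $x=2y+o(\|y\|)$, and $x$ is an interior minimizer when $y$ is small. By the gradient formula [1, Theorem 2.5.1] and symmetry,

$$0\in\partial g(x)\subset\{2V(x-y)-F(x):\ V\in\partial F(x)\}.$$

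Thus $y=x-\frac12V^{-1}F(x)$ for some $V\in\partial F(x)$. For every $U\in\partial F(y)$, (5) and (H) now give

$$2Uy=F(2y)+o(\|y\|)=2F(y)+o(\|y\|).$$

This is Assumption A.

(b) Choose $q\in(\omega(F),1)$. There is a compact convex neighbourhood $\mathcal K$ of $\partial F(0)$, consisting of nonsingular matrices, with $\|I-V^{-1}W\|\le q$ for all $V,W\in\mathcal K$. Near $0$ we have $\partial F(x)\subset\mathcal K$, and (4) gives $\|x-V^{-1}F(x)\|\le q\|x\|$ for all $V\in\mathcal K$. Put

$$\rho=\limsup_{x\to0}\ \max_{V\in\partial F(x)}\frac{\|x-V^{-1}F(x)\|}{\|x\|}\le q .$$

It suffices to prove $\rho=0$.

For small $y\ne0$, the multifunction

$$(x,V)\mapsto\{2y-x+V^{-1}F(x)\}\times\partial F(x)$$

maps $\{\|x\|\le2\|y\|/(1-q)\}\times\mathcal K$ into itself. It has closed graph and nonempty convex values. Kakutani's theorem provides $x$ and $V\in\partial F(x)$ with $y=\frac12(x+z)$ and $0<\|x\|\le2\|y\|/(1-q)$.

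Let $tx$ be the orthogonal projection of $y$ on $\mathbb Rx$. Since $\|z\|<\|x\|$, we have $0<t<1$. Computing the sine of the angle between $x$ and $y$ in two ways gives

$$\frac{\|y-tx\|}{\|y\|}=\frac{\operatorname{dist}(x,\mathbb Ry)}{\|x\|}\le\frac{\|z\|}{\|x\|}\le\rho+o(1).$$

For $U\in\partial F(y)$, (5) and (H) give $U(tx)=F(tx)+o(\|y\|)$. By (4), there is $W\in\mathcal K$ with

$$y-U^{-1}F(y)=(I-U^{-1}W)(y-tx)+o(\|y\|).$$

Hence $\rho\le q\rho$, and so $\rho=0$. □

## 4. Examples and conclusions

The first example shows that the constant 1 in Theorem 3.5(b) cannot be increased. It also shows that in (a), gradients of strongly convex functions cannot be replaced by strongly monotone maps.

**Example 1.** *For every $\varepsilon\in(0,\frac14]$ there is a locally Lipschitz map of $\mathbb R^2$, smooth on $\mathbb R^2_*$, differentiable at $0$ and strongly monotone near $0$, such that*

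$$\omega(F)\le\frac{1+4\varepsilon}{1-2\varepsilon},\qquad x^+=O(\|x\|^{11}),$$

*and Assumption A fails.*

Let $0<\delta\le\frac15$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-\delta,\delta]$ and to 0 outside $[-2\delta,2\delta]$. Take a smooth odd nondecreasing $\sigma$ equal to 1 on $[\delta,\infty)$. For $g\in\{\chi,\sigma\}$ put

$$\bar g(\tau)=\frac1{2\pi}\int_0^{2\pi}g(\tau-\sin u)\,du,\qquad\tilde g(\tau,\theta)=\int_0^\theta\bigl(g(\tau-\sin u)-\bar g(\tau)\bigr)\,du .$$

The function $\tilde g$ is periodic in $\theta$ and vanishes for $|\tau|\ge2$. Fix $\delta$ so small that $\bar\chi\le\varepsilon$ everywhere.

For $x=(s,t)$ with $s\le0$, let $F(x)=x$. For $s>0$, put $\tau=t/s^5$, $\theta=-s^{-10}/10$ and

$$F(s,t)=\bigl(s-(\tfrac12+\varepsilon)s^{11}\tilde\chi(\tau,\theta),\ \ t+4s^{15}\tilde\sigma(\tau,\theta)\bigr).$$

Then $F(x)=x+O(\|x\|^{11})$ near $0$, and $F$ is the identity outside the cusp $B=\{s\ge0,\ |t|\le2s^5\}$. In $B$, as $s\downarrow0$,

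$$JF=\begin{pmatrix}v&0\\4s^4(\sigma-\bar\sigma)&1\end{pmatrix}+O(s^6),\qquad v=1-(\tfrac12+\varepsilon)(\chi-\bar\chi)\in[\tfrac12-\varepsilon,1+\varepsilon].$$

Here $\chi,\sigma$ are evaluated at $\tau-\sin\theta$, and $\bar\chi,\bar\sigma$ at $\tau$. So $\partial F(0)$ consists of matrices $\operatorname{diag}(v,1)$ with $v$ in this interval. This gives strong monotonicity near $0$ and the bound on $\omega(F)$. Assumption A fails along the curve $\tau=\sin\theta$, where $v<\frac12$.

We claim that $m\notin B$ for all small $x\ne0$. If $x\notin B$, then $m=x/2\notin B$. If $x\in B$, then

$$m=\Bigl(s\bigl(1-\tfrac1{2v}\bigr),\ \tfrac12s^5P\Bigr)+O(s^7),\qquad P=\tau+\frac{4(\sigma-\bar\sigma)}v .$$

There are three cases.

- If $|\tau-\sin\theta|\le\delta$, then $v\le\frac12-\frac\varepsilon4$. So $m_1<0$ and $m\notin B$.
- If $\tau-\sin\theta>\delta$, then $\sigma=1$ and $\tau>-1$. We have $P\ge\frac12$. This is clear for $\tau\ge\frac12$. For $\tau<\frac12$ we have $\sigma(\tau-\sin u)=-1$ on $[\frac\pi4,\frac{3\pi}4]$, so $1-\bar\sigma\ge\frac12$ and $P\ge-1+2/v\ge\frac35$. Thus $m_2\ge\frac14s^5+O(s^7)$, while $m_1\le\frac35s+O(s^7)$. Since $2(\frac35)^5<\frac14$, we get $m\notin B$.
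- The case $\tau-\sin\theta<-\delta$ is symmetric, with $P\le-\frac12$.

Hence $U=I$ and $x^+=x-F(x)=O(\|x\|^{11})$. □

The second example shows that Theorem 3.5(a) is false for the B-differential. As in Kummer's example [8], the map is piecewise affine and the zeros of its pieces are prescribed.

**Example 2.** *There is a strongly convex $\mathrm{LC}^1$ function $f$ on $\mathbb R$, with $F=f'$ differentiable at the minimizer $0$, such that the following holds for all choices from the B-differential. Newton's iterates tend to infinity in absolute value from every $x\ne0$, while $|x^+|\le\frac1{100}\min\{|x|,x^2\}$.*

For $k\in\mathbb Z$ put $p_k=2^k$ and $\delta_k=p_k/(200(1+p_k))$, so that $\delta_k<\delta_{k+1}<2\delta_k$. Choose an integer power of two $c_k\le p_k(\delta_{k+1}-\delta_k)/100$. Define

$$F(x)=p_k+\tfrac15(x-p_k)\quad\text{on } C_k=[p_k(1-\delta_k),\ p_k(1+\delta_k)],$$

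$$F(x)=x-c_k\quad\text{on } G_k=[p_k(1+2\delta_k),\ p_{k+1}(1-2\delta_{k+1})].$$

Interpolate linearly on the two gaps adjacent to $C_k$. Their slopes are $\frac95+c_{k-1}/(p_k\delta_k)$ and $\frac95-c_k/(p_k\delta_k)$, both in $[1.79,1.81]$. Extend $F$ to an odd function.

All slopes lie in $[0.2,1.81]$, so a primitive $f$ of $F$ is strongly convex and $\mathrm{LC}^1$. On $C_k$, its two gaps and $G_k$, we have $|F(x)-x|\le p_k\delta_k$ and $x\ge0.99p_k$. Therefore

$$|F(x)-x|\le\tfrac1{100}\min\{|x|,x^2\}. \tag{16}$$

An element of $\partial_BF(x)$, $x\neq0$, is the slope of a closed piece containing $x$, and $z$ is the zero of the corresponding affine function. For $x>0$ the possibilities are as follows.

| piece used | Newton point $z$ | midpoint $m$ |
|---|---|---|
| $C_k$ | $-4p_k$ | in $-p_k[1.49,1.51]\subset-\operatorname{int}G_k$ |
| gap next to $C_k$ | in $p_k[0.42,0.47]\subset\operatorname{int}G_{k-2}$ | in $p_k[0.70,0.74]\subset\operatorname{int}G_{k-1}$ |
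| $G_k$ | $c_k$ | $\frac12(x+c_k)\in\operatorname{int}G_{k-1}$ |

The last inclusion uses $\delta_{k-1}<\delta_k$ and $c_k<4p_k(\delta_{k+1}-\delta_k)$.

In every case $U=1$, so $x^+=x-F(x)$ and (16) applies. Newton's method reaches a point $\pm2^j$ within two steps, and each further step multiplies the iterate by $-4$. □

Together with Proposition 2.1, the constructions show that among BD-regular equations the midpoint method is superlinear on a strictly larger class than the generalized Newton method. With the B-differential this is already true for strongly convex minimization in one variable. With the Clarke Jacobian, the two classes coincide for strongly convex problems whose gradient is directionally differentiable at the minimizer, so the hypothesis of [13] cannot be weakened there. The constructed maps are deliberately oscillatory, and we draw no conclusion about performance on typical problems.

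We have not decided whether superlinear midpoint steps already imply (H) in Theorem 3.5, what happens when $\omega(F)=1$, or whether Theorem 3.4 remains true without differentiability at the zero.

## Bibliography

1. Clarke F.H.: *Optimization and Nonsmooth Analysis*. Wiley, New York 1983.
2. Cordero A., Torregrosa J.R.: *Variants of Newton's method for functions of several variables*. Appl. Math. Comput. **183** (2006), 199–208.
3. Frontini M., Sormani E.: *Third-order methods from quadrature formulae for solving systems of nonlinear equations*. Appl. Math. Comput. **149** (2004), 771–782.
4. Gfrerer H., Outrata J.V.: *On a semismooth\* Newton method for solving generalized equations*. SIAM J. Optim. **31** (2021), 489–517.
5. Gromov M.: *Partial Differential Relations*. Springer, Berlin 1986.
6. Hoheisel T., Kanzow C., Mordukhovich B.S., Phan H.: *Generalized Newton's method based on graphical derivatives*. Nonlinear Anal. **75** (2012), 1324–1340.
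7. Klatte D., Kummer B.: *Nonsmooth Equations in Optimization*. Kluwer, Dordrecht 2002.
8. Kummer B.: *Newton's method for non-differentiable functions*. In: Advances in Mathematical Optimization. Guddat J. et al. (eds.), Akademie-Verlag, Berlin 1988, 114–125.
9. Massot P., van Doorn F., Nash O.: *Formalising the h-principle and sphere eversion*. arXiv:2210.07746.
10. Qi L.: *Convergence analysis of some algorithms for solving nonsmooth equations*. Math. Oper. Res. **18** (1993), 227–244.
11. Qi L., Sun J.: *A nonsmooth version of Newton's method*. Math. Programming **58** (1993), 353–367.
12. Śmietański M.J.: *Some quadrature-based versions of the generalized Newton method for solving nonsmooth equations*. J. Comput. Appl. Math. **235** (2011), 5131–5139.
13. Śmietański M.J.: *New algorithms for solving unconstrained optimization problems based on the generalized Newton method involving simple quadrature rules*. In: Selected Problems on Experimental Mathematics. Wituła R. et al. (eds.), Wydawnictwo Politechniki Śląskiej, Gliwice 2017, 7–16.
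14. Theillière M.: *Convex integration theory without integration*. arXiv:1909.04908.
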